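# A Smooth Idealized Exact Penalty Function

Claude

*Autonomous unpublished manuscript*

**Abstract**

McCormick's idealized penalty function is exact for every positive parameter, but it is in general discontinuous. It is shown that, when the feasible region is a closed smooth submanifold, the function can be made smooth on the whole space without adding variables, restricting the parameter, or creating spurious local minimizers or second order stationary points. Each value of the new function uses two values of the objective, and one value cannot suffice unless the region is contractible. An explicit version is given for regions of positive reach and codimension at least two. After rescaling, it satisfies a strict saddle estimate independent of the objective and the dimension. Inequality constraints are treated by slack variables under linear independence. For analytic constraints with a compact feasible region, a continuous version needs no constraint qualification.

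## 1. Introduction

In [1] McCormick studied the objective value at the closest feasible point plus $q$ times the squared distance to that point. His Theorems 1–3 state that, for every $q>0$, this function has the local and global minimizers of the constrained problem. It may jump where the closest point is not unique. He therefore turned to smooth approximations, including Fletcher's function [2], for which he could not exclude spurious minimizers.

Later work has retained either the global equivalence or the smoothness. The projective penalties of Galvan, Sciandrone and Lucidi [3] and Norkin [4] need no parameter threshold but are nonsmooth. Fletcher's function is smooth where the constraint gradients are independent, and its guarantees hold in a restricted region for large parameters [5], [6]. The closest smooth construction is the constraint dissolving function of Xiao, Liu and Toh [7]. It preserves local minimizers and second order stationary points near the feasible manifold, above a threshold depending on the objective. For the Stiefel manifold there is also a global strict saddle result [8], again with a threshold.

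In this paper both properties are obtained together for every closed smooth submanifold. One construction, in the original variables, serves all objectives and all $q>0$. It agrees with McCormick's function on any prescribed compact subset of the open set where the closest point is unique. The price is that closest points near the feasible region must still be found.

One step removes the local minima of a fixed function. This operation is classical in Morse theory [10] and underlies the navigation functions of Koditschek and Rimon [9]. The new point is a way of joining that function to McCormick's which creates no minimizer, whatever the objective may be.

## 2. Movement of a Particle Across a Ridge

Consider the problem

$$\text{minimize } f(x)\quad\text{subject to } x\in R=\{x\in\mathbb R^n\mid h(x)=0\}.\tag{1}$$

In Sections 2 and 3, $R$ is a nonempty closed submanifold of dimension $m<n$ and class $C^{k+1}$, where $2\le k\le\infty$. A nonempty $R$ is of this kind if $h\in C^{k+1}$ and $h'$ has full row rank on $R$. Translate so that $0\in R$.

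Let $d(x)$ be the distance from $x$ to $R$. Let $U$ be the interior of the set of points having a unique closest point $\pi(x)\in R$, and let $\Sigma$ be the manifold of pairs $(z,\nu)$ with $z\in R$ and $\nu$ a unit normal at $z$. The following facts are proved in [11], [12].

- $R\subset U$, and $\pi$ is $C^k$ on $U$.
- There is a continuous $\vartheta:\Sigma\to(0,\infty]$ such that $(z,\nu,s)\mapsto z+s\nu$ maps $\{0<s<\vartheta(z,\nu)\}$ diffeomorphically onto $U\setminus R$, with $\pi(z+s\nu)=z$.

The segments on which $(z,\nu)$ is fixed will be called *rays*. On $U$, McCormick's function is

$$E(x)=f[\pi(x)]+q\,d(x)^2.\tag{2}$$

For his example, the minimization of $-x_1+x_2$ on the unit circle, $U$ is the punctured plane and $E$ has no limit at the center.

For a $C^2$ function $u$ put

$$\mu_u(x)=\max\{|u'(x)|,\,-\lambda_{\min}[u''(x)]\}.$$

The zeros of $\mu_u$ are the second order stationary points of $u$. Those of (1) are the feasible points at which $f|_R$ has zero gradient and positive semidefinite Hessian.

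**Theorem 1.** Let $K\subset U$ be compact. There are $C^k$ functions $w:\mathbb R^n\to[0,1]$ and $P:\mathbb R^n\to[0,\infty)$, and maps $a,b:\mathbb R^n\to R$ with $b$ constant on each component of $\mathbb R^n\setminus R$, such that for every $f:R\to\mathbb R$ and every $q>0$ the function

$$S(x)=w(x)f[a(x)]+[1-w(x)]f[b(x)]+qP(x)\tag{3}$$

has the following properties.

(i) $S=E$ on a neighborhood of $R\cup K$. If $f\in C^j$, $0\le j\le k$, then $S\in C^j(\mathbb R^n)$.

(ii) The local, strict local and global unconstrained minimizers of $S$ are exactly those of (1).

(iii) If $f\in C^2$, the second order stationary points of $S$ are exactly those of (1).

(iv) If $f$ is continuous with bounded sublevel sets in $R$, then $S$ has compact sublevel sets.

(v) If $R$ is compact, there is $c>0$, independent of $f\in C^2$ and of $q$, such that

$$\mu_S(x)\ge c\,q\min\{d(x),1\}\qquad\text{for all }x\in\mathbb R^n.\tag{4}$$

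The construction can be described by the motion of a particle. A ridge is raised around $R$. Inside it the particle slides to $R$, and outside it the objective is replaced by a constant $f(b)$. The change is made across the crest, where it cannot produce a minimum. A pass is then cut through the ridge above $b$, in a region where the objective term has been made constant.

Fix $C^\infty$ functions of one variable as follows.

- $\chi=0$ on $(-\infty,0]$, $\chi=1$ on $[1,\infty)$, and $0\le\chi'\le2$.
- $\psi(t)=t(12-t)$ for $t\le8$, $\psi$ is nonincreasing for $t\ge8$, and $\psi=31$ for $t\ge9$.
- $\ell$ is nonincreasing, $\ell=1$ for $t\le5$, and $\ell=0$ for $t\ge7$. Also $(t-6)\ell''(t)\ge0$, and $\ell''=0$ for $|t-6|\le\frac12$.
- $\tau(t)=t$ for $t\le3$, $\tau$ is constant for $t\ge4$, and $0\le\tau'\le1$.

**Lemma 1.** There is a function $\kappa(\rho,t)\in[0,1]$, defined for $\rho\ge0$ and depending on $t$ only through $\tau(t)$, with these properties.

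(a) $\kappa(|y|,t)$ is smooth on $\mathbb R^m\times\mathbb R$.

(b) $\kappa=1$ for $\rho\ge\tau(t)-1$, and $\kappa=0$ exactly when $\rho\le\tau(t)-2$.

(c) Every $(y_0,t_0)$ is the endpoint of a $C^1$ curve $(y(t),t)$, defined for $t\le t_0$ near $t_0$, on which $|\dot y|\le1$ and $\kappa(|y|,t)y$ is constant.

*Proof:* Let $X$ be smooth and convex, zero on $(-\infty,0]$, positive elsewhere, with $X(1)=1$. Let $\Theta$ be smooth and concave, with $\Theta(s)=2s$ near $0$ and $\Theta=1$ on $[1,\infty)$. Put

$$X_\pm=X(2-\tau(t)\pm\rho),\qquad J=X_++X_-,\qquad \kappa=\Theta(J).$$

Then (b) is immediate. Since $J$ is even in $\rho$, (a) follows from Whitney's theorem [13] that a smooth even function is a smooth function of $\rho^2$, with $t$ as a parameter.

Convexity gives $J_\rho\ge0$ and $2\rho X_-'\le X_+-X_-\le J$. Hence

$$\rho|J_t|\le\rho(X_+'+X_-')\le\rho J_\rho+J.$$

Multiplying by $\Theta'(J)$ and using $J\Theta'(J)\le\Theta(J)$ yields $|(\rho\kappa)_t|\le(\rho\kappa)_\rho$.

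If $y_0=0$, take $y(t)=0$. Otherwise move $y$ radially. When $\kappa>0$, the derivative $(\rho\kappa)_\rho$ is positive and the implicit function theorem gives the curve. When $\kappa=0$, take $\rho(t)=|y_0|-(t_0-t)$, which stays at most $\tau(t)-2$. Q.E.D.

*The collar.* For $(z,\nu)\in\Sigma$ let $r_K$ be the largest $s\in[0,\vartheta)$ with $z+s\nu\in R\cup K$. This function is bounded, upper semicontinuous and less than $\vartheta$. A partition of unity gives bounded $C^k$ functions on $\Sigma$ with $r_K<r_0<r_1<\vartheta$. Put $\omega=10/(r_1-r_0)$ and

$$t(z+s\nu)=\omega\,(s-r_0)\qquad\text{for }r_0\le s\le r_1.$$

Set $t=0$ on $R$ and where $s\le r_0$, and $t=10$ at all remaining points.

Because $r_1$ is bounded and $\Sigma$ is closed, $R\cup\{s\le r_1\}$ is closed in $\mathbb R^n$. It follows that $t$ is continuous. It vanishes near $R\cup K$, and $(z,\nu,t)$ are $C^k$ coordinates on $\{0<t<10\}$.

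*The objective term.* Let $\varepsilon=1/100$ and

$$H(x)=H_0+\varepsilon\sqrt{1+|x|^2},$$

where the constant $H_0$ bounds $d^2$ on $\{t\le1\}$.

For each component $\Omega_j$ of $\mathbb R^n\setminus R$, choose a point $b_j$ of its closure nearest the origin. Then $b_j\in R$, since an interior point could be moved toward $0$. Some ray from $b_j$ lies in $\Omega_j$: take a limit of the rays through points of $\Omega_j$ tending to $b_j$. Choose a chart $\varphi_j:\{|y|<4\}\to R$ with $\varphi_j(0)=b_j$, small enough that $|(H\circ\varphi_j)'|\le1$.

Put $w=\ell(t)$, and $b=b_j$ on $\Omega_j$. For $x\in\Omega_j$ with $t<10$ put

$$a(x)=\begin{cases}\varphi_j[\kappa(|y|,t)\,y]&\text{if }\pi(x)=\varphi_j(y),\\ \pi(x)&\text{if }\pi(x)\text{ is outside the chart.}\end{cases}\tag{5}$$

Set $a=b$ where $t=10$, and $a(x)=b(x)=x$ on $R$. Since $\kappa=1$ when $|y|\ge3$ or $t\le1$, the map $a$ is $C^k$ on $\{t<10\}$ and equals $\pi$ on $\{t\le1\}$.

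Let $Z_j$ consist of the points of $\Omega_j$ at which either $t>7$, or $\pi(x)=\varphi_j(y)$ with $|y|<\tau(t)-2$. Let $Z=\bigcup Z_j$. Each $Z_j$ is open, and whatever $P$ is,

$$S=f(b_j)+qP\qquad\text{on }Z_j.\tag{6}$$

Each $Z_j$ is also connected. Moving the points with $t<8$ out along their rays to $t=8$ maps $\Omega_j$ continuously onto $\Omega_j\cap\{t\ge8\}$, and this motion keeps points of $Z_j$ in $Z_j$.

*The penalty term.* Put $p(x)=\pi(x)+\chi(t-7)[x-\pi(x)]$, understood to be $x$ for $t\ge8$. Define the $C^k$ function

$$P_0=[1-\chi(t)]\,d^2+\chi(t)\,[\psi(t)+H(p)].\tag{7}$$

It will be altered only within $Z$. The next lemma handles every infeasible point outside $Z$.

For $1<t(x)\le5$, let $\Lambda(x)$ be a number such that the equations

$$t'(x)\xi=1,\qquad \pi'(x)\xi=e\tag{8}$$

have a solution with $|\xi|\le\Lambda$ in the following cases: $e=0$, and $e=\varphi_j'(y)\dot y$ with $x\in\Omega_j$, $\pi(x)=\varphi_j(y)$, $|y|<3$, $|\dot y|\le1$. Such a number exists because $(\pi,t)$ is a submersion.

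**Lemma 2.** Suppose $x\notin R$, $t(x)\le7$, and $P=P_0$ near $x$. Then $x$ is not a local minimizer of $S$. If $f\in C^2$, then

$$\frac{\mu_S(x)}q\ge\begin{cases}\min\{2d,10\omega\},&t\le1,\\ 1/\Lambda,&1<t\le5,\\ \min\{\omega,2\omega^2\},&5<t\le7.\end{cases}\tag{9}$$

*Proof:* *Case (i): $t\le1$.* The objective term is constant on the ray from $\pi(x)$ to $x$. The outward derivative of $P_0$ is

$$2(1-\chi)d+\chi\psi'\omega+\chi'\omega\,[\psi+H(p)-d^2]\ge\min\{2d,10\omega\}.$$

Both assertions follow.

*Case (ii): $1<t\le5$.* Here $w=1$ and $P_0=\psi(t)+H(\pi)$. If $\pi(x)=\varphi_j(y)$ with $|y|<3$, lift the curve of Lemma 1 through the submersion $(\pi,t)$ to a curve ending at $x$. Otherwise use the ray.

Along this curve $a$ is constant and $dP_0/dt\ge\psi'(t)-1\ge1$. Thus $S$ decreases as $t$ decreases. Near $x$, $S$ is a function of $(\pi,t)$, so for $f\in C^2$ the corresponding solution of (8) satisfies $S'(x)\xi\ge q$.

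*Case (iii): $5<t\le7$.* The map $a$ is constant along the ray near $x$. Put $\Delta=f[a(x)]-f[b(x)]$. For arbitrary $f$, the restriction of $S$ to the ray is $C^2$ near $x$, and at $x$

$$\frac{dS}{dt}=\Delta\ell'+2q(6-t),\qquad\frac{d^2S}{dt^2}=\Delta\ell''-2q.$$

Suppose $|dS/dt|<q$. If $|t-6|\le\frac12$, then $\ell''=0$. If $|t-6|>\frac12$, then $\Delta\ell'$ has the sign of $t-6$. Since $\ell'\le0$, the number $\Delta$ has the opposite sign, and so $\Delta\ell''\le0$. Therefore

$$|dS/dt|\ge q\qquad\text{or}\qquad d^2S/dt^2\le-2q.$$

Along the ray, $t$ is an affine function of length with slope $\omega$. Both assertions follow. Q.E.D.

It remains to remove the minima of $P_0$ beyond the ridge. The standard regularized minimum is used. Fix a smooth $G$ with $G(s)=0$ for $s\le-1$, $G(s)=s$ for $s\ge1$, and $G''>0$ on $(-1,1)$. Define

$$u\wedge_\delta v=u-\delta\,G[(u-v)/\delta].$$

This equals $\min(u,v)$ where $|u-v|\ge\delta$, and always lies between $\min(u,v)-\delta$ and $\min(u,v)$.

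**Lemma 3.** Given $0<\alpha\le\beta$, there is $\delta_0>0$ with the following property. Suppose that at a point $\mu_u\ge\alpha$, $|v'|\ge\alpha$, and $u',v',u'',v''$ have norms at most $\beta$. Then $\mu_{u\wedge_\delta v}\ge\alpha/2$ at that point for all $0<\delta\le\delta_0$.

*Proof:* Write $\bar u=u\wedge_\delta v$, $\theta=G'[(u-v)/\delta]$, and let $e$ be the gradient of $u-v$. Then

$$\bar u'=(1-\theta)u'+\theta v',\qquad \bar u''=(1-\theta)u''+\theta v''-\delta^{-1}G''\,ee^T.$$

Let $\theta_0=\alpha/(4\beta)$. If $\theta\le\theta_0$, then $|\bar u'-u'|\le\alpha/2$ and $\bar u''\preceq u''+(\alpha/2)I$, which gives the result. If $\theta\ge1-\theta_0$, then $|\bar u'|\ge\alpha/2$.

In the remaining case $G''\ge g_0$, where $g_0>0$ depends only on $\theta_0$. If $|\bar u'|<\alpha/2$, then $|e|\ge|\bar u'-v'|\ge\alpha/2$. Hence

$$\lambda_{\min}(\bar u'')\le\beta-g_0\alpha^2/(4\delta),$$

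which is at most $-\alpha/2$ for small $\delta$. Q.E.D.

**Lemma 4.** Let $u\in C^k$, and let $O$ be a connected open set containing only finitely many zeros of $\mu_u$. Suppose $x,\hat x\in O$ and $u(\hat x)\le c<u(x)$. Then there is a $C^k$ function $\bar u\le u$ such that:

- $\bar u=u$ outside a compact subset of $O$, and $\bar u>c$ wherever $\bar u\ne u$;
- $\mu_{\bar u}(x)>0$, and $\bar u=u$ near every zero of $\mu_{\bar u}$.

*Proof:* There is a smoothly embedded closed ball $B\subset O$ with center $\hat x$ and with $x$ in its interior. For $n=1$ this is clear. For $n\ge2$, move $x$ close to $\hat x$ by a compactly supported diffeomorphism of the connected set $O\setminus\{\hat x\}$, and pull back a small round ball.

On $B$ let $v$ be a smooth function, with positive derivative, of the squared radial coordinate. Choose it so that

$$v(\hat x)>c,\qquad v(x)<u(x),\qquad v>u\ \text{ on }\partial B.$$

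By adding a small constant, arrange also that $v\ne u$ at the zeros of $\mu_u$.

The only stationary point of $v$ is $\hat x$, where $v>u$. Thus $\mu_u$ and $|v'|$ are positive on the compact set $\{u=v\}$, and are bounded away from zero near it. Put $\bar u=u\wedge_\delta v$ in $B$ and $\bar u=u$ elsewhere.

For small $\delta$, this function equals $u$ near $\partial B$ and $v$ near $x$. By Lemma 3, $\mu_{\bar u}>0$ where $|u-v|\le\delta$. Where $u-v>\delta$ it equals $v$, which has no stationary point there. Where $u-v<-\delta$ it equals $u$ locally. Finally, $\bar u\ne u$ implies $u>v-\delta$, so that $\bar u>v-2\delta>c$. Q.E.D.

Call a $C^k$ function $P$ *admissible* if:

- $P=P_0$ outside a closed set $C$ contained in $Z$;
- $P>0$ off $R$, and $\mu_P>0$ on $Z$;
- $P(x)\to\infty$ as $|x|\to\infty$ in $\{t\ge1\}$.

**Lemma 5.** An admissible $P$ exists. If $R$ is compact, $C$ can be taken compact.

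*Proof:* Lemma 2 with $f=0$ shows that $\mu_{P_0}>0$ at infeasible points with $t\le7$. At $t=7$ the derivative of $P_0$ along the ray is nonzero. Hence the stationary points of $P_0$ in $\{t\ge7\}$ form a closed set $\Gamma\subset\{t>7\}$. If $R$ is compact then so is $\Gamma$, because $P_0=31+H$ far from $R$.

Choose a smooth $\zeta:\mathbb R^n\to[0,1]$ equal to $1$ near $\Gamma$ and supported in $\{t>7\}$, with compact support if $\Gamma$ is compact. Smooth Morse functions are dense in the strong $C^1$ topology [14, Chapters 2 and 6]. Take one, $u$, close to $P_0$, and put

$$P_1=P_0+\zeta\,(u-P_0).$$

The gradient of $P_0$ does not vanish on the closed set $\operatorname{supp}\zeta\setminus\operatorname{int}\{\zeta=1\}$. For $u$ close enough, the same is true of $P_1$, and $|P_1-P_0|\le1$. All stationary points of $P_1$ in $\{t\ge7\}$ are then nondegenerate. So the infeasible zeros of $\mu_{P_1}$ form a closed discrete set $\{x_i\}\subset\{t>7\}$, which is finite if $R$ is compact.

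Put $c_i=P_1(x_i)$. On $\{t>7\}$ one has $P_1\ge30+H(p)$, and $p(x)-x$ is bounded. Thus $c_i\to\infty$ if the set is infinite.

If $x_i\in\Omega_j$, then $p(x_i)$ lies in the closure of $\Omega_j$, so $c_i\ge30+H(b_j)$. On the ray from $b_j$ into $\Omega_j$, the point with $t=3$ belongs to $Z_j$, and there

$$P_1=27+H(b_j)\le c_i-3.$$

Join $x_i$ to this point by a path in $Z_j$, and stop at the first point $\hat x_i$ where $P_1=c_i-1$. Let $O_i$ be a connected open neighborhood of the stopped path, with compact closure in $Z_j$, on which $P_1>c_i-2$. The family $\{O_i\}$ is locally finite.

Starting from $P_1$, treat the indices in order. If $x_i$ is still a second order stationary point, the current function equals $c_i$ at $x_i$ and is at most $c_i-1$ at $\hat x_i$. Apply Lemma 4 in $O_i$ with $c=c_i-1$. This removes $x_i$ and creates no new second order stationary point.

Locally only finitely many changes occur. The limit $P$ is therefore $C^k$, with $\mu_P>0$ off $R$. At each point, either $P=P_1$, or the point lies in some $O_i$ and $P>c_i-1$. This gives positivity and the required growth. Take $C=\operatorname{supp}\zeta\cup\bigcup\overline{O_i}$. Q.E.D.

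*Proof of Theorem 1:* Let $P$ be any admissible function. On $\{t=0\}$, $S=E$. On $\{t<10\}$ the map $a$ is $C^k$, and $b$ is locally constant off $R$. On $\{t>7\}$ formula (6) holds. This proves (i).

An infeasible point in $Z$ is neither a local minimizer nor a second order stationary point, by (6). At an infeasible point outside $Z$, Lemma 2 gives the same conclusions.

Near $R$, formula (2) holds, with $\pi$ continuous and equal to the identity on $R$. So a feasible point is a local or strict local minimizer of $S$ exactly when it is one of (1). Also $S=f$ on $R$ and

$$S\ge\inf_Rf+qP,\tag{10}$$

which settles the global minimizers. This proves (ii).

A local orthonormal normal frame gives $C^k$ coordinates $(z,\eta)$ near a feasible point, in which $S=f(z)+q|\eta|^2$. Second order stationarity is invariant under such a change of coordinates. This proves (iii).

For (iv), note that $f$ is bounded below on $R$. On $\{t\ge1\}$ use (10). On $\{t\le1\}$, $S\ge f(\pi)$ and $x-\pi(x)$ is bounded.

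For (v), take $C$ compact. The function $\mu_P$ is continuous and positive on the closed set $C\cup\{t\ge7\}$, and is at least $\varepsilon/2$ far from $R$. So it is bounded away from zero on that set, and (6) gives (4) on $C\cup\{t>7\}$. At the other infeasible points use (9). There are finitely many $\Omega_j$, because $\Sigma$ has finitely many components. By compactness, $\omega$ is bounded away from zero and $\Lambda$ can be chosen bounded. Q.E.D.

The importance of (4) is that its constant does not involve $f$. If $\mu_S(x)<cq$, then $d(x)\le\mu_S(x)/(cq)$, however large the objective or its derivatives may be.

## 3. A Computable Penalty Function (Equality Case)

Lemma 5 gives no formula for $P$. In codimension at least two, one regularized minimum can replace it. A hypersurface is brought into this case by adding one variable constrained to be zero.

The following normalizations are used.

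(A) Every point with $d<12$ has a unique closest point.

(B) There is a $C^{k+1}$ map $\gamma$ from the open ball of radius $200$ in the tangent space at $0$ into the normal space, with $\gamma(0)=0$ and $\|\gamma'\|\le1$. Its graph lies in $R$ and contains $R\cap\{|x|<50\}$.

(C) $\|\pi'\|\le2$ and $\|\pi''\|\le1$ where $|x|\le50$ and $d\le11$.

Suppose $R$ has positive reach, that is, all points within some fixed positive distance have a unique closest point. This is so when $R$ is compact. Then (A)–(C) hold after a sufficiently large dilation about $0$.

When $m\le n-2$ the infeasible set is connected. In the construction of Section 2 take

$$r_0=1,\quad r_1=11,\quad H_0=4,\quad b_1=0,\quad\varphi_1(y)=50y+\gamma(50y).$$

Thus $t$ is $d-1$ truncated to $[0,10]$, and $\omega=1$. Since $\|\varphi_1'\|\le50\sqrt2$, the chart satisfies $|(H\circ\varphi_1)'|\le1$. Define

$$v(x)=29+H(x)+9\chi(|x|-40),\qquad P=P_0\wedge_\delta v.\tag{11}$$

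**Theorem 2.** There is an absolute constant $\delta\in(0,1]$ for which the following holds. Suppose $m\le n-2$ and (A)–(C) are satisfied. Then the function (3) defined by (5), (7) and (11) has properties (i)–(iv) of Theorem 1, with $K=\emptyset$. Moreover $P(x)\le41+|x|/100$, and for all $f\in C^2$, $q>0$ and $x\in\mathbb R^n$,

$$\mu_S(x)\ge\frac q{8000}\min\{d(x),1\}.\tag{12}$$

*Proof:* Since $|p-x|\le9$, one has $|H(p)-H(x)|<0.1$. Also $P_0\le\psi(t)+H(p)$ and $\psi\le36$. These give the upper bound on $P$, and

$$P_0-v<-1\quad\text{if }t\le3\text{ or }|x|\ge41.$$

On the set $B=\{t\ge8,\ |x|\le40\}$, on the other hand, $P_0-v=\psi(t)-29\ge2$.

Thus $P=v$ near $B$, and $P=P_0$ outside $C=\{t\ge3,\ |x|\le41\}$. If $x\in C$ and $t\le7$, then $|\pi(x)|\le49$. By (B), $\pi(x)=\varphi_1(y)$ with $|y|<1\le\tau(t)-2$. Hence $C\subset Z$.

Next it is shown that

$$\mu_{P_0}\ge\varepsilon/40\qquad\text{on }\{t\ge3\}\setminus B.\tag{13}$$

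For $3\le t\le7$, the second derivative of $P_0$ along the ray is $-2$. For $7\le t\le8$, the point $p$ moves with speed at most $1+2d\le19$ along the ray, so the first derivative of $P_0$ is at most $-2+19\varepsilon<-1$.

For $t\ge8$ and $|x|>40$,

$$P_0=\psi(t)+H(x),\qquad |H'|\ge0.9\varepsilon,\qquad H''\preceq(\varepsilon/40)I.$$

Suppose $|P_0'|<0.4\varepsilon$. Then $\psi'(t)\le-\varepsilon/2$, and consequently $d<10$. Because $m\le n-2$, there is a unit normal $e$ at $\pi(x)$ orthogonal to $x-\pi(x)$. By (A), $d(x+se)=\sqrt{d(x)^2+s^2}$ for small $s$. Therefore

$$e^TP_0''e=\psi'(t)/d+e^TH''e\le-\varepsilon/20+\varepsilon/40.$$

This proves (13).

On $C$ one has $|x|\ge4$, so $|v'|\ge0.9\varepsilon$. The first two derivatives of $P_0$ and $v$ are bounded on $C$ by an absolute constant. This follows from (C) and from the formulas

$$d'=\nu^T,\qquad d''=(I-\pi'-\nu\nu^T)/d,$$

which are needed only for $4\le d\le10$.

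Lemma 3, with $\alpha=\varepsilon/40$, now gives an absolute $\delta$ for which $\mu_P\ge1/8000$ on $C\setminus B$. The same bound holds on $B$, where $P=v$, and on $\{t\ge3\}\setminus C$, by (13). At the remaining points of $Z$, Lemma 2 with $f=0$ gives $\mu_P>0$. Positivity and growth are clear from (11). Hence $P$ is admissible, and (i)–(iv) follow as before.

By (6), inequality (12) holds on $C\cup\{t>7\}$. Elsewhere use (9). On the tangent space at $\pi(x)$, the derivative $\pi'(x)$ equals $(I-dL)^{-1}$, where $L$ is the shape operator in the direction $\nu$, and (A) gives $\|L\|\le1/12$ [12]. So $\xi=\nu+(I-dL)e$ solves (8), and $\Lambda=200$ will do. Q.E.D.

The bound on $P$ shows that (12) is not obtained by inflating the penalty. To evaluate this function one needs a feasible point, a chart about it, the scale in (A)–(C), and closest points only where $d<10$. The value $f(0)$ is stored, so each evaluation uses at most one new value of $f$.

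## 4. Fletcher's Function and the Limits of the Construction

Fletcher's function and the second order function of [1] can both have spurious minimizers for every $q>0$. Take $f=0$ and $h(x)=x^3+x-2$ on the line (compare [5, Appendix A.1]). Both functions reduce to $q(h/h')^2$. The derivative of $h/h'$ has the sign of $3x^4+12x+1$, so there is an infeasible local minimizer near $-1.56$.

These functions, and those of [7], examine the objective near a single point. The next theorem shows what prevents any such formula from being globally exact for all objectives.

**Theorem 3.** Let $R$ be nonempty and closed. Suppose each $f\in C^\infty(\mathbb R^n)$ is assigned a continuous function $S_f$ with $S_f=f$ on $R$ and $S_f\ge\inf_Rf$ everywhere. Suppose there is a map $a:\mathbb R^n\to\mathbb R^n$ such that $S_f(x)=S_g(x)$ whenever $f=g$ near $a(x)$. Then $R$ is contractible.

*Proof:* If $a(x)\notin R$, choose $f=0$ near $a(x)$ and $f=L$ on $R$. Then $S_0(x)=S_f(x)\ge L$ for every $L$, which is impossible.

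If $x\in R$ and $a(x)\ne x$, choose $f=0$ near $a(x)$ with $f(x)=1$. Then $1=S_f(x)=S_0(x)=0$.

Finally suppose $x_i\to x$ and $|a(x_i)-a(x)|>r>0$. Choose $f=0$ near $a(x)$ and $f=L$ outside the ball of radius $r$ about it. Then $S_f(x_i)=S_L(x_i)\ge L$, and continuity gives $S_0(x)\ge L$ for every $L$.

Thus $a$ is a continuous retraction of $\mathbb R^n$ onto $R$. Q.E.D.

A compact manifold without boundary having more than one point is not contractible. For every such region, the two values in (3) are the least possible number.

Infeasible stationary points cannot be avoided for such a region either. If $P$ had none, its descending gradient flow would carry a ball containing $R$ into $U$ while fixing $R$. Composition with $\pi$ would retract the ball onto $R$.

The function (3) is affine in $f$. For formulas of this kind, smoothness of the region is necessary.

**Theorem 4.** Let $R$ be nonempty and closed, and let $j\ge1$. Suppose $f\mapsto S_f$ is an affine map from polynomials of degree at most two into $C^j(\mathbb R^n)$. Suppose $S_f=f$ on $R$, and $S_f'=0$ at every global minimizer of $f$ on $R$. Then $R$ is a $C^j$ submanifold near each of its points.

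*Proof:* Put $Tf=S_f-S_0$. Let $A(x)$ be the vector obtained by applying $T$ to the coordinate functions, and let $F(x)=x-A(x)$. Then $F=0$ on $R$.

Let $z\in R$ be a closest point to $x$. The functions $0$, $1$, $|\cdot-z|^2$ and $|\cdot-x|^2$ are all minimized on $R$ at $z$. By linearity $(x-z)^TA'(z)=0$, that is,

$$(x-z)^TF'(z)=(x-z)^T.\tag{14}$$

Fix $\bar z\in R$, and choose components of $F$ whose gradients form a basis for the row space of $F'(\bar z)$. Near $\bar z$ their common zero set is a $C^j$ manifold $M$ containing $R$.

Suppose $x_i\in M\setminus R$ tend to $\bar z$, and let $z_i$ be closest feasible points. Along a subsequence, $(x_i-z_i)/|x_i-z_i|$ tends to a unit vector $\nu$. Since $x_i,z_i\in M$, it follows that $F'(\bar z)\nu=0$. But (14) gives $\nu^TF'(\bar z)\nu=1$. Hence $M=R$ near $\bar z$. Q.E.D.

## 5. The Inequality Constrained Problem

Now consider

$$\text{minimize } f(x)\quad\text{subject to } h(x)=0,\quad g_i(x)\ge0,\quad i=1,\dots,r,\tag{15}$$

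with nonempty feasible region $R$. The function proposed in [1] for inequalities compares $2^r$ subsets of the constraints. It preserves a given local minimizer when $q$ is large or a tolerance is small.

By Theorem 4, a formula like (3) must in general either use extra variables or give up differentiability. The two alternatives are taken in turn. The first uses the classical squared slack variables; see [15].

**Theorem 5.** Suppose $g,h\in C^{k+1}$, $k\ge2$, and the gradients of the equality and active inequality constraints are independent at every feasible point. Put

$$\tilde R=\{(x,s)\mid h(x)=0,\ g_i(x)=s_i^2,\ i=1,\dots,r\}.$$

Theorem 1 applies to $\tilde R$ and gives a function $S$ on $\mathbb R^{n+r}$ with the following properties for every $q>0$.

(i) A point $(x,s)$ is a local (global) minimizer of $S$ exactly when it lies in $\tilde R$ and $x$ is a local (global) minimizer of (15).

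(ii) For $f\in C^2$, it is second order stationary exactly when it lies in $\tilde R$, $x$ is a Karush–Kuhn–Tucker point, and the Hessian of the Lagrangian is positive semidefinite on the null space of the active gradients.

*Proof:* The constraints defining $\tilde R$ have independent gradients on $\tilde R$. The map $(x,s)\mapsto x$ from $\tilde R$ onto $R$ is continuous. It is also open, since square roots can be chosen with the signs of the $s_i$. This gives (i).

Let $v_i$ be the multiplier of $g_i-s_i^2$. Stationarity in $s$ gives $v_is_i=0$. Tangent vectors $(\xi,\eta)$ satisfy $h'\xi=0$ and $g_i'\xi=2s_i\eta_i$. The second order form is

$$\xi^TL''\xi+2\sum_iv_i\eta_i^2,$$

where $L$ is the Lagrangian of (15). For active $i$, $\eta_i$ is free and $g_i'\xi=0$. For inactive $i$, $v_i=0$. The form is therefore nonnegative exactly when $v\ge0$ and the stated condition holds. Q.E.D.

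**Theorem 6.** Suppose $g,h$ are real analytic and $R$ is compact. There is a formula (3) on $\mathbb R^n$, with $w,P,a,b$ independent of $f$ and $q$, such that for every continuous $f$ and every $q>0$ the function $S$ is continuous, equals $f$ on $R$, has compact sublevel sets, and has exactly the local and global minimizers of (15).

*Proof:* The rays are replaced by gradient lines, following Łojasiewicz [17]. Put

$$D=|h|^2+\sum_i\max\{0,-g_i\}^4.$$

This function is $C^3$ and subanalytic. The Łojasiewicz inequality [16] and compactness give $c>0$, $0\le\theta<1$, and a bounded open $N\supset R$ such that $|D'|\ge cD^\theta$ on $\overline N\setminus R$. Choose $0<\eta<\min_{\partial N}D$, and let

$$N_\eta=N\cap\{D\le\eta\},\qquad\Sigma=N\cap\{D=\eta\}.$$

The flow of $\nabla D/|\nabla D|^2$ gives $C^2$ coordinates $(\sigma,D)\in\Sigma\times(0,\eta]$ on $N_\eta\setminus R$. The descending line from $x$ has length at most $D(x)^{1-\theta}/[c(1-\theta)]$. Its limit $\pi(x)$ is therefore attained uniformly and defines a continuous retraction of $N_\eta$ onto $R$.

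Put $t=\max\{0,11D/\eta-1\}$ on $N_\eta$, and $t=10$ elsewhere. Each infeasible component $\Omega_j$ meets $\Sigma$. Choose a chart $\varphi_j:\{|y|<4\}\to\Sigma\cap\Omega_j$ and put $b_j=\pi[\varphi_j(0)]$. Replace (5) by

$$a(x)=\pi\{\varphi_j[\kappa(|y|,t)y]\}\qquad\text{when }\sigma(x)=\varphi_j(y),$$

with $a=\pi$ outside the chart. Define $w$, $b$ and $Z_j$ as before, using $\sigma(x)=\varphi_j(y)$ as the chart condition. Replace (7) by the $C^2$ function

$$P_0=[1-\chi(t)]D+\chi(t)[\eta+\psi(t)]+\chi(t-7)|x|^2.$$

The three cases of Lemma 2 exclude local minimizers without differentiating $\pi$. For $t\le1$, $a$ is constant and $P_0$ has positive derivative along the ascending flow line. For $1<t\le5$, the curve of Lemma 1 in the coordinates $(\sigma,t)$ keeps $a$ constant, and $dP_0/dt=\psi'>0$. For $5<t\le7$, the calculation of Case (iii) holds along the flow line. With $f=0$, these curves also show that $\mu_{P_0}>0$ at infeasible points with $t\le7$.

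Formula (6) still holds, and each $Z_j$ is connected by the same motion along flow lines. The function $P_0$ has no stationary point at $t=7$ or far from $R$, and tends to infinity with $|x|$. It is at least $\eta+31$ on $\{t>7\}$, and takes the value $\eta+27$ in each $Z_j$. These are the facts used in Lemma 5, whose proof therefore gives an admissible $C^2$ function $P$.

The resulting $S$ is continuous and has no infeasible local minimizer. Near $R$ it equals $f(\pi)+qD$, which gives the equivalence of local minimizers. Inequality (10) gives the remaining assertions. Q.E.D.
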